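# How Many Records Reveal a Latent Confounder? Thresholds for Two Boolean Children with Uniformly Random Tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given enough data, latent confounders can be located from triangles in the DAG that maximizes the BIC score. We ask how much less data the best possible method needs. We answer for one Boolean confounder whose two Boolean children each have $s$ further parents. These parents are independent Boolean roots, the tables of all observed variables are uniformly random, and $s\to\infty$. The answer involves an explicit scale $\Lambda=e^{(2-\pi/2+o(1))s}$. When the confounder is a fair coin, there is a sharp threshold at $9\Lambda/(17-24\log 2)\approx 24.69\,\Lambda$ records. Below it, no test detects the confounder with arbitrarily small error. Above it, a polynomial-time test does. When the coin has a fixed bias, the optimal size drops to order $\Lambda^{2/3}$. In both cases, at any size between $\Lambda^{2/3}$ and $\Lambda^2/s^2$, the BIC-optimal DAG has, with high probability, no arc between the two children.

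## 1 Introduction

A causal Bayesian network [14] describes a system by a directed acyclic graph (DAG) and one conditional probability table per variable. An arc stands for a direct cause. A dependence between two variables may also come from a latent confounder, that is, a common parent that was not recorded. Predicting the effect of an intervention requires telling these situations apart.

Constraint-based algorithms such as FCI [17] look for confounders with independence tests. Score-based algorithms [6] search for a best-fitting DAG over the observed variables. Gonzales and Valizadeh [10] showed that the second family can reveal confounders too. Suppose the generating graph is a perfect map and contains $C\to A\leftarrow L\to B\leftarrow D$, with $L$ hidden. Then, in the large-sample limit, the BIC-optimal DAG has a triangle through $A$ and $B$. Their algorithm turns such triangles back into confounders.

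This guarantee does not say how many records are needed. When designing their experiments, the same authors argue that uniformly random tables defeat every learner: averaging over the parents makes $A$ and $B$ look independent [10, Section 4]. They therefore use other tables. They also make $L$ a fair coin, to strengthen the dependence.

We determine how far this obstruction goes. All variables are Boolean, $A$ and $B$ each have $s$ independent observed root parents, and the tables of the observed variables are uniformly random. The task is to decide whether $A$ and $B$ share their hidden parent. As $s\to\infty$, we obtain the following sample sizes.

| Method | Confounder | Records | Growth per unit of $s$ |
|---|---|---|---|
| Best possible | fair coin | $24.69\ldots\times\Lambda$ (sharp) | 1.536 |
| Best possible | fixed biased coin | $\Theta(\Lambda^{2/3})$ | 1.331 |
| BIC triangles, FCI | either | still fail at $\Lambda^2/s^2$ | at least 2.359 |

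So, in this model, i) every learner needs exponentially many records; ii) up to logarithmic factors, the triangle algorithm needs at least the square of the optimal number, and the cube for a biased coin; and iii) the fair coin, which maximizes the conditional covariance of $A$ and $B$, is the hardest confounder to detect.

Section 2 defines the model and reviews earlier work. Section 3 gives the lower bounds and the tests that match them. Section 4 treats BIC and FCI, and Section 5 lists open questions.

## 2 Random Causal Models and Confounder Detection

Bold letters denote sets of variables. Variables take values $\pm1$, logarithms are natural, and $N$ is the number of i.i.d. records.

**Definition 1.** Fix $w\in(0,1)$. The *confounded model* has the graph
$$\mathbf C\to A\leftarrow L\to B\leftarrow\mathbf D,$$
where $\mathbf C=\{C_1,\dots,C_s\}$ and $\mathbf D=\{D_1,\dots,D_s\}$ are disjoint sets of roots and only $L$ is hidden. Its parameters are
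$$P(L=1)=w,\qquad P(C_i=1)=\theta_i,\qquad P(D_i=1)=\theta'_i,$$
$$E[A\mid c,\ell]=t(c,\ell),\qquad E[B\mid d,\ell]=t'(d,\ell).$$
The $\theta_i,\theta_i'$ are uniform on $[0,1]$, the entries of $t,t'$ are uniform on $[-1,1]$, and all are independent. The *unconfounded model* is the same, except that the hidden parent of $B$ is an independent copy of $L$.

The two models agree on $P(A,\mathbf C)$ and $P(B,\mathbf D)$, so confounding is their only difference.

We draw two infinite sequences $\theta,\theta'$ once and hold them fixed. All asymptotic results hold for almost every such pair, as $s\to\infty$. We write $\mathbb P$ and $\mathbb Q$ for the joint laws of $(t,t')$ and the dataset in the confounded and unconfounded models. A test returns True or False. Its two errors are $\mathbb Q(\text{True})$ and $\mathbb P(\text{False})$. Tests are told the sets $\mathbf C$ and $\mathbf D$, an assumption that Proposition 5 removes.

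Let $p,p'$ be the distributions of $\mathbf C,\mathbf D$, and let $\|p\|^2=\sum_cp_c^2$. Define
$$\Lambda=\frac1{\|p\|\,\|p'\|},\qquad \gamma=2-\frac\pi2,\qquad \kappa=\frac{17-24\log2}{9}.$$
Lemma 1 in the appendix shows that $\Lambda=e^{(\gamma+o(1))s}$.

Let $\tilde L$ be $L$ standardized to mean 0 and variance 1. Write $t(c,L)=\mu_c+\alpha_c\tilde L$ and $t'(d,L)=\nu_d+\beta_d\tilde L$. In the confounded model,
$$P(a,b\mid c,d)=\tfrac14\big[(1+a\mu_c)(1+b\nu_d)+ab\,\alpha_c\beta_d\big].\tag{1}$$
The unconfounded model lacks the last term.

**Definition 2.** The *record graph* of a dataset is a bipartite multigraph. Its vertices are the values of $\mathbf C$, called *rows*, and the values of $\mathbf D$, called *columns*. Each record $(a,b,c,d)$ is an edge between row $c$ and column $d$.

The BIC score of a DAG is its maximized log-likelihood minus $\frac12\log N$ per free parameter. Its finite-sample behavior for a fixed network is studied in [8, 20]. Uhler et al. [18] show that random Gaussian networks often have very weak dependences. For confounded Gaussian models, Ghosh et al. [9] derive the correlation at which the BGe score adds an arc between the confounded variables. That result concerns one score rather than all tests. Distribution testing gives worst-case bounds for conditional independence [5] and for Bayesian networks [3, 4], including square-root savings over learning the tables. To our knowledge, no sharp threshold was known for detecting a confounder in a discrete network.

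Our methods for the fair coin come from community detection. By (1), the record graph carries a noisy rank-one signal, as in labelled [12], bipartite [7] and degree-corrected [11] block models. Our threshold is the analogue of their Kesten–Stigum bound. Using cycles above the threshold and a second moment below it is due to Mossel, Neeman and Sly [13]. The truncation and sub-Gaussian arguments follow [2, 15]. Our statistic is an e-value [19] built from products of residuals, as in [16].

Two features need separate treatment here. The means $\mu_c,\nu_d$ are unknown and far outnumber the records. Moreover, a useful test must not mistake an arc between $A$ and $B$ for a confounder.

## 3 A Cycle Test and Matching Lower Bounds

We start with the intuition for $w=1/2$. Given $\mu$ and $\nu$, the signs of the $\alpha_c$ and $\beta_d$ are independent and fair. Expand the likelihood given by (1) and average over these signs. A set of records contributes only if it meets each row and each column an even number of times. So all the evidence lies on cycles of the record graph.

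There are about $(N/\Lambda)^{2j}/(2j)$ cycles of length $2j$, and each turns out to contribute a $\chi^2$-divergence of $\kappa^{2j}$. The sum over $j$ converges exactly when $N<\Lambda/\kappa$. The next proposition confirms that this is a barrier. Proofs are in Appendix A.

**Proposition 1.** *In the model of Definition 1, let $w=1/2$, $x<1/\kappa$ and $N\le x\Lambda$. Every test satisfies*
$$\mathbb P(\mathrm{True})\le(1-x^2\kappa^2)^{-1/4}\sqrt{\mathbb Q(\mathrm{True})}+o(1).$$
*Hence the sum of its errors is bounded away from zero. This holds even if the test is given $P(A,\mathbf C)$ and $P(B,\mathbf D)$ exactly.*

To reach this bound, a test must weight each cycle using the values of $\mu$ and $\nu$ along it. At first this looks infeasible. The row of a typical record has probability $e^{-s/2+o(s)}$, and $\gamma<1/2$, so that row occurs nowhere else in the dataset. But a cycle uses each of its rows twice, and therefore selects rows in proportion to $p_c^2$. Rows selected in this way occur many times (Lemma 1). So the tables can be estimated where they are needed. This leads to Algorithm 1.

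> **Algorithm 1: the cycle test.**
>
> **Input:** $N$ records; $\varepsilon,\delta\in(0,1)$; integers $j\ge2$ and $K\ge1$.
>
> 1. Let $\mathcal D_1$ be the first $\lfloor(1-\varepsilon)N\rfloor$ records and $\mathcal D_2$ the rest.
> 2. List the cycles of length $2j$ in the record graph of $\mathcal D_1$. If two share a vertex, return False.
> 3. For each record $e=(a,b,c,d)$ on these cycles:
>    - Let $\hat\mu$ be the mean of $A$ over the first $K$ records of $\mathcal D_2$ with $\mathbf C=c$.
>    - Assign to $e$ the first $2K$ unassigned records of $\mathcal D_2$ with $(A,\mathbf D)=(a,d)$. Let $\hat\nu$ and $\check\nu$ be the means of $B$ over the first and last $K$ of them.
>    - Set $z_e=\dfrac{(a-\hat\mu)(b-\hat\nu)}{3(1+|\hat\mu|)(1+|\check\nu|)}$.
> 4. Set $F=\prod_{\sigma}\big(1+\prod_{e\in\sigma}z_e\big)$, where $\sigma$ ranges over the cycles. Set $F=0$ instead if Step 3 ran out of records, or if two of the cycle records and assigned records agree on $(\mathbf C,\mathbf D)$.
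> 5. Compute $F'$ by running Steps 3 and 4 afresh, with $(A,\mathbf C)$ and $(B,\mathbf D)$ exchanged.
> 6. Return True if and only if $\min(F,F')\ge1/\delta$.

The statistics $F$ and $F'$ look for the dependences behind the two possible triangles of [10], those with extra arcs $\mathbf C\to B$ and $\mathbf D\to A$. Requiring both protects against direct arcs, whatever their tables.

**Proposition 2.** *For all $s$ and $N$, Algorithm 1 returns True with probability at most $\delta$ in each of the following cases:*

*i) the records come from any distribution with $B\perp\mathbf C\mid(A,\mathbf D)$ or $A\perp\mathbf D\mid(B,\mathbf C)$;*

*ii) $(A,\mathbf C,\mathbf D)$ has any distribution, and $B$ is a child of all these variables with a uniformly random table, or symmetrically. Here the probability includes the draw of that table.*

Case i) covers the unconfounded model and the networks in which an arc $A\to B$ or $B\to A$ replaces $L$. Case ii) covers genuine triangles. It cannot be extended to all tables, since the DAG with these triangles can represent every confounded distribution.

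**Proposition 3.** *In the model of Definition 1, let $w=1/2$, $x>1/\kappa$ and $N=\lceil x\Lambda\rceil$. For every $\delta\in(0,1)$ there are $\varepsilon,j,K$, depending only on $x$ and $\delta$, such that both errors of Algorithm 1 are at most $\delta$ for large $s$. For fixed $x$ and $\delta$, its running time is polynomial in $N$.*

Propositions 1 and 3 place the threshold at exactly $\Lambda/\kappa$. They also show that knowing $P(A,\mathbf C)$ and $P(B,\mathbf D)$ does not lower it.

A biased coin breaks the symmetry that confined the evidence to cycles. Two records in the same row agree on $A$ more often when they have the same value of $L$. So a record carrying the majority value of $L$ tends to agree both with the others in its row and with the others in its column. This correlation is visible on paths of three records, which appear much earlier than cycles.

**Proposition 4.** *In the model of Definition 1:*

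*i) for all $w$, $s$ and $N$, every test that is given no side information on $t,t'$ satisfies $\mathbb P(\mathrm{True})-\mathbb Q(\mathrm{True})\le N^3/\Lambda^2$;*

*ii) for every $w\ne1/2$ and $\delta>0$ there is $x$ such that, with $N=\lceil x\Lambda^{2/3}\rceil$, a polynomial-time test has both errors at most $\delta$ for large $s$.*

Finally, the parent sets can be learnt from a separate batch of records. This changes neither the constant in Proposition 3 nor the order in Proposition 4.

**Proposition 5.** *In either model of Definition 1, for any $w$, suppose the learner knows which variables are $A$ and $B$. Then $\mathbf C$ and $\mathbf D$ can be recovered from $N=\lceil\Lambda^{2/3}\rceil$ records, with probability $1-o(1)$, in time polynomial in $N$.*

## 4 Comparison with BIC and FCI

A score might hope to see the dependence between $A$ and $B$ by conditioning on some of their parents. Each parent added at most doubles the typical strength of that dependence, but it also doubles the penalty. So no choice of parents does much better than the empty one, where the mutual information is of order $\Lambda^{-2}$.

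**Proposition 6.** *In the confounded model of Definition 1, for any $w$, let $\Lambda^{2/3}\le N\le\Lambda^2/s^2$.*

*i) With probability $1-o(1)$, no BIC-optimal DAG has an arc between $\{A\}\cup\mathbf C$ and $\{B\}\cup\mathbf D$. This remains true if the search has a limit on the number of parents, or is forced to include the true arcs.*

*ii) The laws of the $N$ observed pairs $(A,B)$ under $\mathbb P$ and $\mathbb Q$ are at total variation distance $o(1)$.*

By i), there is no triangle through $A$ and $B$. The algorithm of [10] therefore misses the confounder, and so would any refinement of its rules for classifying triangles.

By ii), a level-$\delta$ test of marginal independence accepts with probability at least $1-\delta-o(1)$. PC and FCI [17] then delete the edge between $A$ and $B$ and never restore it.

Thus the averaging argument of [10] correctly predicts that these methods fail up to nearly $\Lambda^2$ records. For arbitrary learners, the barrier ends at the thresholds of Section 3.

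## 5 Conclusion and Perspectives

For a Boolean confounder of two variables with independent root parents and uniformly random tables, we have found the optimal sample size. The constant is exact for a fair coin, and the order is exact for a biased one. In both cases, BIC triangles need exponentially more records.

These results are asymptotic in $s$ and do not predict performance on the benchmarks of [10], where confounded nodes have one or two observed parents. Proposition 6 is only a lower bound, and we have not located the size at which triangles do appear.

Two extensions seem natural. The first is to larger domains, where the signal in (1) has higher rank. The second is to parents uniform on $m$ values. The proof of Proposition 1 still applies there, with $\Lambda=m$. But a typical row of a cycle then occurs only a bounded number of times, and we do not know the exact constant.

## References

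[1] R. Agrawal. Finite-sample concentration of the multinomial in relative entropy. *IEEE Trans. Information Theory*, 2020.

[2] J. Banks, C. Moore, J. Neeman, and P. Netrapalli. Information-theoretic thresholds for community detection in sparse networks. *COLT*, 2016.

[3] A. Bhattacharyya, C. Canonne, and J. Q. Yang. Independence testing for bounded degree Bayesian network. arXiv:2204.08690, 2022.

[4] C. Canonne, I. Diakonikolas, D. Kane, and A. Stewart. Testing Bayesian networks. *COLT*, 2017.

[5] C. Canonne, I. Diakonikolas, D. Kane, and A. Stewart. Testing conditional independence of discrete distributions. *STOC*, 2018.

[6] D. M. Chickering. Optimal structure identification with greedy search. *JMLR*, 2002.

[7] L. Florescu and W. Perkins. Spectral thresholds in the bipartite stochastic block model. *COLT*, 2016.

[8] N. Friedman and Z. Yakhini. On the sample complexity of learning Bayesian networks. *UAI*, 1996.

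[9] D. Ghosh, S. Renooij, and A. V. Kononova. How does Bayesian causal discovery fail? Characterising structural consequences in linear Gaussian networks under latent confounding. arXiv:2607.09449, 2026.

[10] C. Gonzales and A.-H. Valizadeh. A full DAG score-based algorithm for learning causal Bayesian networks with latent confounders. *ECAI*, 2024. arXiv:2408.11181.

[11] L. Gulikers, M. Lelarge, and L. Massoulié. An impossibility result for reconstruction in the degree-corrected stochastic block model. *Annals of Applied Probability*, 2018.

[12] S. Heimlicher, M. Lelarge, and L. Massoulié. Community detection in the labelled stochastic block model. arXiv:1209.2910, 2012.

[13] E. Mossel, J. Neeman, and A. Sly. Reconstruction and estimation in the planted partition model. *Probability Theory and Related Fields*, 2015.

[14] J. Pearl. *Causality*. Cambridge University Press, 2nd edition, 2009.

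[15] A. Perry, A. Wein, A. Bandeira, and A. Moitra. Optimality and sub-optimality of PCA I: Spiked random matrix models. *Annals of Statistics*, 2018.

[16] R. Shah and J. Peters. The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics*, 2020.

[17] P. Spirtes, C. Glymour, and R. Scheines. *Causation, Prediction, and Search*. MIT Press, 2nd edition, 2000.

[18] C. Uhler, G. Raskutti, P. Bühlmann, and B. Yu. Geometry of the faithfulness assumption in causal inference. *Annals of Statistics*, 2013.

[19] V. Vovk and R. Wang. E-values: Calibration, combination and applications. *Annals of Statistics*, 2021.

[20] O. Zuk, S. Margel, and E. Domany. On the number of samples needed to learn the correct structure of a Bayesian network. *UAI*, 2006.

# Supplementary Material

## A Proofs

We write "w.h.p." for "with probability $1-o(1)$".

A variable $X$ has *variance proxy* $v$ if $Ee^{\lambda X}\le e^{v\lambda^2/2}$ for all real $\lambda$. Since $\sinh(u)/u\le e^{u^2/6}$, a linear combination of independent centered uniform variables has its variance as a proxy. Writing $e^{\lambda X^2}=E_Ze^{\sqrt{2\lambda}ZX}$ with $Z$ standard normal gives
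$$Ee^{\lambda X^2}\le(1-2\lambda v)^{-1/2}\qquad(0\le2\lambda v<1).\tag{2}$$

Let $\rho_i=\theta_i^2+(1-\theta_i)^2\ge1/2$, so that $\|p\|^2=\prod_{i\le s}\rho_i$. Let $p_{\max}=\max_cp_c$. Call a row $c$ *frequent* if $\Lambda p_c>s$, and likewise for columns.

**Lemma 1.** *For almost every $(\theta,\theta')$, the following hold, as do their analogues for $p'$.*

*i) $\|p\|^2=e^{-(\gamma+o(1))s}$, $\ p_{\max}/\|p\|\to0$ and $\Lambda^{2/3}p_{\max}\to0$.*

*ii) The sum of $p_c^2$ over the rows that are not frequent is $o(\|p\|^2)$.*

*iii) For large $s$, $\max_{i\le s}\rho_i\le1-s^{-3}$, and $\prod_{i\in I}\rho_i\le(49/50)^{s/20}$ for every $I\subseteq\{1,\dots,s\}$ with $|I|>s/10$.*

**Proof.** i) Integration gives $E\log\rho_i=-\gamma$ and $E\log\max(\theta_i,1-\theta_i)=-(1-\log2)$. Apply the strong law of large numbers, and note that
$$\gamma/2<2\gamma/3<0.29<1-\log2.$$

ii) Draw $c^*$ with probability $p_c^2/\|p\|^2$. Given $\theta$, its coordinates are independent, with $P(c_i^*=1)=\theta_i^2/\rho_i$. Let $\xi_i=\log(\theta_i/\rho_i)$ if $c_i^*=1$, and $\xi_i=\log((1-\theta_i)/\rho_i)$ otherwise.

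With $\theta$ random, the $\xi_i$ are i.i.d. and nonconstant, with $\xi_i\le\log2$ and $Ee^{-\xi_i}=1$. So they are integrable, and $E\xi_i>0$ by Jensen's inequality. Almost surely,
$$\log(\Lambda p_{c^*})=\sum_{i\le s}\xi_i+\log\frac{\|p\|}{\|p'\|}=(E\xi_1+o(1))s.$$
By Fubini's theorem, for almost every $(\theta,\theta')$, the row $c^*$ is frequent w.h.p.

iii) We have $1-\rho_i\ge\min(\theta_i,1-\theta_i)>0$. By Borel–Cantelli, this minimum exceeds $i^{-3}$ for all but finitely many $i$, which gives the first claim. By the strong law, it is eventually below $1/50$ for at most $s/20$ indices $i\le s$, which gives the second. ∎

**Lemma 2.** *Fix $y>0$ and $j\ge2$, and let $\omega=y^{2j}/(2j)$. Let $M$ count the cycles of length $2j$ formed by $N_1=(y+o(1))\Lambda$ records. Then $EM=\omega+o(1)$ and $\operatorname{Var}M\le\omega+o(1)$. W.h.p., these cycles are vertex-disjoint and all their vertices are frequent.*

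**Proof.** Summing over sequences of distinct rows and distinct columns,
$$EM=\frac{N_1(N_1-1)\cdots(N_1-2j+1)}{2j}\sum_{c_1,\dots,c_j}\prod_ip_{c_i}^2\sum_{d_1,\dots,d_j}\prod_ip_{d_i}'^{\,2}.$$
By Lemma 1, $j$ independent draws from $p^2/\|p\|^2$ are distinct and frequent w.h.p., and likewise for $p'$. Hence $EM\to\omega$, and cycles with a non-frequent vertex contribute $o(1)$.

The union of two distinct cycles that share a vertex has one of finitely many shapes. In each shape, all degrees are at least 2 and some degree is at least 3. The expected number of copies of a shape with $m$ edges is at most
$$N_1^m\prod_{\text{rows }u}\sum_cp_c^{\deg u}\prod_{\text{columns }v}\sum_dp_d'^{\,\deg v}.$$
Use $\sum_cp_c^k\le\|p\|^k(p_{\max}/\|p\|)^{k-2}$. The degrees on each side sum to $m$, so this expectation is $(N_1/\Lambda)^m\,o(1)=o(1)$.

Vertex-disjoint pairs contribute at most $\omega^2+o(1)$ to $E[M(M-1)]$. The variance bound follows. ∎

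**Proof of Proposition 1.** When $w=1/2$, the pair $(\mu_c,\alpha_c)$ is uniform on $\{|\mu|+|\alpha|\le1\}$. So $|\mu_c|$ has density $2(1-u)$ on $[0,1]$. Given $\mu_c$, the variable $\alpha_c$ is centered uniform with variance $(1-|\mu_c|)^2/3$. Therefore
$$E\frac{\alpha_c^2}{3(1+|\mu_c|)^2}=E\frac{(1-|\mu_c|)^2}{9(1+|\mu_c|)^2}=\frac29\int_0^1\frac{(1-u)^3}{(1+u)^2}\,du=\kappa.\tag{3}$$
Define
$$R=\sum_c\frac{p_c^2\alpha_c^2}{3(1+|\mu_c|)^2},\qquad R'=\sum_d\frac{p_d'^{\,2}\beta_d^2}{3(1+|\nu_d|)^2}.$$
The variable $R/\|p\|^2$ has mean $\kappa$ and variance at most $p_{\max}^2/\|p\|^2\to0$, and similarly for $R'$. Fix $\kappa_1\in(\kappa,1/x)$. Then the event
$$G=\{R\le\kappa_1\|p\|^2,\ R'\le\kappa_1\|p'\|^2\}$$
holds w.h.p.

Give $\mu$ and $\nu$ to the test, and condition on them. Under $\mathbb Q$, the law of the data does not depend on $\alpha,\beta$. By (1), the likelihood ratio restricted to $G$ is
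$$H=E_{\alpha,\beta}\Big[1_G\prod_{\text{records}}\Big(1+\frac{a\alpha_c}{1+a\mu_c}\cdot\frac{b\beta_d}{1+b\nu_d}\Big)\Big].$$
Under $\mathbb Q$, the two fractions are independent and centered. Let $(\tilde\alpha,\tilde\beta)$ be a conditionally independent copy of $(\alpha,\beta)$, and put
$$X=\sum_c\frac{p_c\alpha_c\tilde\alpha_c}{1-\mu_c^2},\qquad Y=\sum_d\frac{p'_d\beta_d\tilde\beta_d}{1-\nu_d^2}.$$
Both lie in $[-1,1]$. Squaring $H$ and dropping the indicator of the copy gives
$$E_{\mathbb Q}H^2\le E[1_G(1+XY)^N]\le E[1_Ge^{NXY}].$$
Given $\mu,\nu,\alpha,\beta$, the variables $X$ and $Y$ are independent, with variance proxies $R$ and $R'$. On $G$, averaging over $X$ and then applying (2) yields
$$Ee^{NXY}\le Ee^{N^2RY^2/2}\le(1-N^2RR')^{-1/2}\le(1-x^2\kappa_1^2)^{-1/2}.$$
Finally, by Cauchy–Schwarz,
$$\mathbb P(\mathrm{True})\le\mathbb P(G^c)+E_{\mathbb Q}[H1_{\mathrm{True}}]\le o(1)+(1-x^2\kappa_1^2)^{-1/4}\sqrt{\mathbb Q(\mathrm{True})}.$$
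Let $\kappa_1$ decrease to $\kappa$. ∎

**Proof of Proposition 2.** Since $|z_e|\le2/3$, we have $F\ge0$. Condition on all values of $A,\mathbf C,\mathbf D$ in the dataset. They determine the cycles, the assigned records, the estimates $\hat\mu$, and whether an exception in Step 2 or 4 applies. An exception leads to False, so assume there is none.

If $B\perp\mathbf C\mid(A,\mathbf D)$, the values of $B$ are conditionally independent, with means depending only on $(A,\mathbf D)$. In case ii), the values of $B$ that enter $F$ use distinct table entries, so they are independent fair signs.

In either case, $b-\hat\nu$ is centered and independent of $\check\nu$. Different $z_e$ use disjoint sets of values of $B$. So the $z_e$ are independent and centered, and $F$ has conditional mean 1. Markov's inequality gives $P(F\ge1/\delta)\le\delta$. The symmetric cases use $F'$. ∎

**Proof of Proposition 3.** Proposition 2 bounds $\mathbb Q(\mathrm{True})$. Listing the cycles takes polynomial time for fixed $j$. It remains to bound $\mathbb P(\mathrm{False})$.

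Choose $\varepsilon$ so that $y=(1-\varepsilon)x>1/\kappa$. By Lemma 2 and Chebyshev's inequality, with probability at least $1-4/\omega-o(1)$ the cycles are disjoint, their vertices are frequent, and $\omega/2\le M\le2\omega$. Condition on such a record graph for $\mathcal D_1$. It is independent of $t,t'$.

*The statistic with exact means.* Put
$$Y_\sigma=\prod_{(a,b,c,d)\in\sigma}\frac{(a-\mu_c)(b-\nu_d)}{3(1+|\mu_c|)(1+|\nu_d|)},\qquad F^\circ=\prod_\sigma(1+Y_\sigma).$$
The $Y_\sigma$ are i.i.d., since they use disjoint records and disjoint table entries. Also $|Y_\sigma|\le9^{-j}\le1/81$.

Given $\mu,\nu$, consider the likelihood ratio of $\mathbb P$ to $\mathbb Q$ for the values of $A,B$ on $\sigma$. Since $a/(1+a\mu)=(a-\mu)/(1-\mu^2)$, it equals
$$E_{\alpha,\beta}\prod_{(a,b,c,d)\in\sigma}\Big(1+\alpha_c\beta_d\frac{(a-\mu_c)(b-\nu_d)}{(1-\mu_c^2)(1-\nu_d^2)}\Big)=1+Y_\sigma.$$
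Indeed, a nonempty proper subset of $\sigma$ has a vertex of degree one and contributes zero. For the whole cycle, substitute $E[\alpha_c^2\mid\mu_c]=(1-|\mu_c|)^2/3$ and its analogue for $\beta_d$.

Under $\mathbb Q$, the variable $Y_\sigma$ is centered. Each of the $2j$ vertices contributes the factor (3) to its second moment, which is therefore $\kappa^{2j}$. Changing measure,
$$E_{\mathbb P}Y_\sigma=\kappa^{2j},\qquad E_{\mathbb P}Y_\sigma^2\le\tfrac{82}{81}\kappa^{2j}.$$
For $|u|\le1/81$, we have $\log(1+u)\ge u-\frac23u^2$ and $\log^2(1+u)\le\frac32u^2$. So, under $\mathbb P$, $\log(1+Y_\sigma)$ has mean at least $\kappa^{2j}/4$ and variance at most $2\kappa^{2j}$. By Chebyshev's inequality and $M\ge\omega/2$,
$$\mathbb P\big(\log F^\circ<\omega\kappa^{2j}/16\big)\le\frac{256}{\omega\kappa^{2j}}.$$
Now $\omega\kappa^{2j}=(y\kappa)^{2j}/(2j)$ tends to infinity with $j$. Fix $j$ so that
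$$\frac{\omega\kappa^{2j}}{16}\ge1+\log\frac1\delta,\qquad\frac4\omega+\frac{256}{\omega\kappa^{2j}}\le\frac\delta2.$$

*The estimated means.* The averages $\bar\mu=\sum_cp_c\mu_c$ and $\bar\alpha=\sum_cp_c\alpha_c$ are centered with variance $\|p\|^2/6$, so they tend to zero in probability. Given the tables, $(A,\mathbf C)$ is independent of $\mathbf D$, and (1) gives
$$P(A=a)=\frac{1+a\bar\mu}2,\qquad E[B\mid A=a,\mathbf D=d]=\nu_d+\frac{a\bar\alpha\beta_d}{1+a\bar\mu}.$$

Extend $\mathcal D_2$ to an infinite i.i.d. sequence. Each estimate in Step 3 is then a mean of $K$ conditionally independent signs. Their expectation is $\mu_c$, or is $\nu_d$ up to an error tending to zero in probability.

There are at most $4j\omega$ cycle records, so for fixed $K$ only boundedly many records are requested. The vertices concerned are frequent, so the expected number of suitable records in the original $\mathcal D_2$ tends to infinity. Thus w.h.p. the extension is never used. The rows of the assigned records are drawn from $P(\mathbf C\mid A=a)$, whose atoms are at most $3p_{\max}$ w.h.p. The cycle records have distinct values of $(\mathbf C,\mathbf D)$ because $j\ge2$. So w.h.p. no exception occurs in Step 4.

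Since $|z_e|\le2/3$, the quantity $\log F$ is a Lipschitz function of the estimates, with a constant depending only on $j$ and $\omega$. It equals $\log F^\circ$ at the exact means. The same holds for $F'$. For a large enough constant $K$, both $\log F$ and $\log F'$ are therefore within 1 of $\log F^\circ$, with probability at least $1-\delta/4-o(1)$. Altogether, $\mathbb P(\mathrm{False})\le3\delta/4+o(1)$. ∎

**Proof of Proposition 4.** i) Condition on the record graph and on all hidden values, and average over the tables. The values of $A$ are then independent of the values of $B$. A record that is alone in its row has a fair value of $A$, independent of all the others, whatever its hidden value. So the law of the values of $A$ depends only on the hidden values of records whose row is shared. The same holds for $B$ and shared columns.

If no record has both a shared row and a shared column, these two sets of records are disjoint. Given such a record graph, $\mathbb P$ and $\mathbb Q$ therefore give the data the same law. Rows and columns are drawn independently, so the probability that some record has both is at most
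$$N\cdot N\|p\|^2\cdot N\|p'\|^2=N^3/\Lambda^2.$$

ii) Count the triples $(e_1,e_2,e_3)$ of distinct records in which $e_1,e_2$ share a row and $e_2,e_3$ share a column. Their expected number is $x^3+o(1)$.

Let $\zeta=N(p_{\max}+p'_{\max})$, which tends to zero by Lemma 1. Given boundedly many records, the expected number of others touching their vertices is $O(\zeta)$. An extra coincidence inside a triple has conditional probability $O(\zeta/N)$. So $O(x^3\zeta)$ bounds both the expected number of triples that are not isolated paths and the expected number of pairs of distinct triples with a common record. Triples with no common record are independent, so the count has variance at most $x^3+o(1)$.

Let $M$ be the number of components of the record graph that are paths with three edges. It follows that $M\ge x^3/2$ with probability at least $1-4/x^3-o(1)$.

On each such path, let $U=a_1a_2$ and $V=b_2b_3$. Given the record graph, these pairs are i.i.d. Under $\mathbb Q$, $U$ and $V$ are independent. Under $\mathbb P$, they are independent given the hidden value $\ell$ of $e_2$. Each then has mean $P(L=\ell)/3$, because $E[t(c,\ell)t(c,\ell')]=\frac131_{\ell=\ell'}$. Hence
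$$\operatorname{Cov}_{\mathbb P}(U,V)=\tfrac19\,w(1-w)(2w-1)^2>0.$$

Return True when $M\ge1$ and the empirical covariance exceeds $M^{-1/4}$. This estimate has mean squared error $O(1/M)$. So both errors are at most $\delta$ once $x$, and then $s$, are large. ∎

**Proof of Proposition 5.** Let $T=\lceil e^{s/8}\rceil$. Call a set $\mathbf Z$ of $s$ observed roots *eligible* if at least $T$ of its values occur more than once. For each eligible set, select $T$ such values and two records for each, looking only at $\mathbf Z$. Let $W(\mathbf Z)$ be the mean, over these pairs, of the product of their two values of $A$. Output a maximizer as $\mathbf C$ and the other roots as $\mathbf D$. There are at most $4^s=N^{O(1)}$ candidates.

First, $\mathbf C$ is eligible w.h.p. The number of pairs of records sharing a row has mean $m=e^{(\gamma/3+o(1))s}$. Its variance is at most $m(1+O(Np_{\max}))=O(m)$. The number of triples sharing a row has mean $O(mNp_{\max})=o(m)$. So w.h.p. at least $m/2$ rows occur twice, and $\gamma/3>1/8$.

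Next, let $h_z=E[A\mid\mathbf Z=z]$. Given the tables and the observed values of $\mathbf Z$, the selected products are independent, with means $h_z^2$. Let $W^\circ(\mathbf Z)$ be the average of these means. By Hoeffding's inequality and a union bound, w.h.p. $|W-W^\circ|\le s^{-4}$ for all eligible sets.

Now fix the values of $\mathbf Z$ and let the tables vary. Let $I=\{i:C_i\notin\mathbf Z\}$ and $\tau=(w^2+(1-w)^2)/3\ge1/6$. Each $h_z$ is a weighted mean of entries of $t$, with variance and variance proxy $\tau\prod_{i\in I}\rho_i$.

- If $|I|>s/10$, this proxy is exponentially small by Lemma 1. A union bound over at most $8^s$ pairs $(\mathbf Z,z)$ shows that w.h.p. all these $h_z^2$ are at most $1/9$.
- If $|I|\le s/10$, group the selected values by their restriction to $\mathbf Z\cap\mathbf C$. Different groups use disjoint entries of $t$, and each group has weight at most $2^{s/10}/T\le e^{-s/20}$. By Hoeffding's inequality, $W^\circ(\mathbf Z)$ is within $s^{-4}$ of $\tau\prod_{i\in I}\rho_i$, except with probability $2\exp(-2s^{-8}e^{s/20})$.

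So w.h.p. $W(\mathbf C)\ge\tau-2s^{-4}$, while by Lemma 1 every other eligible set satisfies
$$W(\mathbf Z)\le\max\{1/9,\ \tau(1-s^{-3})\}+2s^{-4}.$$
For large $s$, the set $\mathbf C$ is the unique maximizer. ∎

**Proof of Proposition 6.** Take nonempty sets $\mathbf U\subseteq\{A\}\cup\mathbf C$ and $\mathbf V\subseteq\{B\}\cup\mathbf D$, and let $k=|\mathbf U|+|\mathbf V|$. Given the tables, let $P$ be their joint distribution and $Q$ the product of the distributions of $\mathbf U$ and $\mathbf V$. Write $\chi^2=\sum P^2/Q-1$.

*The true dependence.* If $A\notin\mathbf U$ or $B\notin\mathbf V$, then $\chi^2=0$. Otherwise, write $\mathbf U=\{A\}\cup\mathbf C'$ and $\mathbf V=\{B\}\cup\mathbf D'$. Let bars denote averages over the omitted parents. Equation (1) holds for the averaged quantities, so $\chi^2=g(\mathbf C')g'(\mathbf D')$, where
$$g(\mathbf C')=\sum_{c'}P(c')\frac{\bar\alpha_{c'}^2}{1-\bar\mu_{c'}^2}$$
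and $g'$ is defined likewise. Since $\bar\alpha^2+\bar\mu^2=E_L[\bar t(c',L)^2]\le1$, we have $\bar\alpha^2/(1-\bar\mu^2)\le\bar\alpha^2+\bar\mu^2$. Hence
$$g(\mathbf C')\le\sum_{c',\ell}P(c')P(\ell)\,\bar t(c',\ell)^2.\tag{4}$$
Each $\bar t(c',\ell)$ has variance and variance proxy
$$v=\tfrac13\prod_{i:\,C_i\notin\mathbf C'}\rho_i\le\tfrac13\,2^{|\mathbf C'|}\|p\|^2.$$
Jensen's inequality and (2) give $Ee^{g/(4v)}\le\sqrt2$. So $g>4vs$ has probability at most $\sqrt2e^{-s}$. Take a union bound over the $2^s$ subsets on each side. W.h.p., for all $\mathbf U,\mathbf V$,
$$N\chi^2\le\frac{16}9\,s^2\,2^{k-2}\frac N{\Lambda^2}\le2^k.\tag{5}$$

*The empirical dependence.* Fix tables satisfying (5). Let $\hat P$ be the empirical distribution of $\mathbf U\cup\mathbf V$, and $\hat I$ the empirical mutual information. Since $Q$ is a product distribution,
$$N\hat I(\mathbf U;\mathbf V)\le N\,\mathrm{KL}(\hat P\|Q)=N\,\mathrm{KL}(\hat P\|P)+\sum_{\text{records}}\log\frac PQ.$$
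Agrawal [1, Theorem I.3] proves that, for $N$ samples from a distribution on $r$ points and $0\le\lambda<1$,
$$Ee^{\lambda N\,\mathrm{KL}(\hat P\|P)}\le(1-\lambda)^{-(r-1)}.$$
With $\lambda=1/2$, the first term exceeds $2^{k+1}+2u$ with probability at most $e^{-u}$. The exponential of the second term has mean $(1+\chi^2)^N$. By (5), that term exceeds $2^k+u$ with probability at most $e^{-u}$.

Let $n=2s+2$ and $u=2k\log n$. There are at most $n^k$ pairs $(\mathbf U,\mathbf V)$ of total size $k$, so the total failure probability is at most $2\sum_{k\ge2}n^{-k}=o(1)$. Thus w.h.p., for all pairs,
$$N\hat I(\mathbf U;\mathbf V)\le2^k(3+3\log n)<2^{k-3}\log N.\tag{6}$$
The last inequality holds for large $s$ because $\log N\ge(2\gamma/3+o(1))s$.

*Part i).* Suppose a node $X$ has parents $\mathbf Z$ on its own side and a nonempty set $\mathbf W$ of parents on the other side. Let $k=1+|\mathbf Z|+|\mathbf W|$. Deleting the arcs from $\mathbf W$ to $X$ lowers the log-likelihood by
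$$N\hat I(X;\mathbf W\mid\mathbf Z)\le N\hat I(\{X\}\cup\mathbf Z;\mathbf W).$$
It lowers the penalty by
$$\tfrac12\,2^{|\mathbf Z|}(2^{|\mathbf W|}-1)\log N\ge2^{k-3}\log N.$$
By (6), the score strictly increases. The deletion respects any limit on the number of parents and removes no true arc. So no optimal DAG has such a node.

*Part ii).* Take $\mathbf U=\{A\}$ and $\mathbf V=\{B\}$. By (4) and the independence of $t$ and $t'$, we have $E[N\chi^2]\le N/(9\Lambda^2)\to0$. Given the tables, the $N$ pairs have law $P^{\otimes N}$ under $\mathbb P$ and $Q^{\otimes N}$ under $\mathbb Q$. By Pinsker's inequality, these laws are at total variation distance at most $\sqrt{N\chi^2/2}$. Averaging over the tables completes the proof. ∎
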